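# THE VALUE OF RISK AVERSION IN LONG STATIONARY STOCHASTIC PROGRAMS WITH EXTENDED POLYHEDRAL RISK MEASURES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much risk is removed from a long multistage stochastic program when a convex combination of coherent extended polyhedral risk measures of the partial costs is minimized instead of the expected cost. The programs are stationary, with i.i.d. data and bounded Lipschitz costs. We assume a stable and quantitatively unique risk-neutral policy, positive asymptotic variance, and uniformly Lipschitz value functions. Neither smoothness nor convexity is required. For horizon $T$, the risk reduction is an explicit Gaussian integral of the optimal values of a one-parameter family of risk-neutral problems in the original state. The error is $o(a_T)$, where the scale $a_T=o(\sqrt T)$ is set by the growth of the cost around the risk-neutral decision. Linear programs with one state variable and four outcomes per stage realize every order $T^\alpha$, $0<\alpha<1/2$. For risk measures of the total cost, we bound the gain of policies with exponentially fading memory. Under further regularity conditions, we also show that the loss from optimizing the wrong risk measure is a Bregman divergence.

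**Key words.** multistage stochastic programming, extended polyhedral risk measure, CVaR, state augmentation, average cost, relative entropy

**AMS subject classifications.** 90C15, 90C40, 91B30

## 1. Introduction

Fix a horizon $T$ and an initial state $x_0$, and consider the problem

$$
\begin{aligned}
&\inf\ \sum_{t=1}^T\theta_t\,\rho_t(Z_t),\qquad Z_t=\sum_{i=1}^t f(x_{i-1},\xi_i,x_i),\\
&x_t\in\chi(x_{t-1},\xi_t),\quad x_t\text{ a function of }\xi_1,\dots,\xi_t,
\end{aligned}\tag{1}
$$

where the $\theta_t$ are convex weights and the $\rho_t$ are coherent risk measures. Guigues and Römisch [GR12], building on Eichhorn and Römisch [ER05], decomposed (1) by stages for *extended polyhedral* $\rho_t$. This class includes the conditional value-at-risk (CVaR) [RU02] and spectral risk measures [Ace02] with step spectra. The objective is easier to interpret than a nested one [RS06]. In exchange, the state must carry the partial cost and the first-stage variables of all remaining risk measures.

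Two questions arise. How much lower is the optimal risk than the risk of the risk-neutral policy? How much of this gain requires the larger state? We address both for stationary problems with i.i.d. data and large $T$, under assumptions (H1)–(H4) of section 2. The weights $\theta_t$ discretize a fixed measure on $(0,1]$ with no atom in $(0,1)$.

Call the gain $\Gamma_T$. Add to the stage cost $\gamma/2$ times the one-step variance of the risk-neutral cost-to-go. Let $R(\gamma)$ be the long-run saving per stage obtained by reoptimizing after this change. Computing $R$ is a risk-neutral problem in the original state. Our main result, Theorem 3.1, is

$$
\Gamma_T=T\,\mathbb E\int_0^1M_r\,R\Big(\frac{N_r}{\sigma\sqrt T\,M_r}\Big)\,dr+o(a_T).\tag{2}
$$

Here $\sigma^2$ is the asymptotic variance of the risk-neutral cost. The processes $M$ and $N$ are explicit functions of a Brownian motion and depend only on the risk criterion. If the cost of departing from the risk-neutral decision grows at least like the $p$th power of the distance, $p\ge2$, one can take $a_T=T^{(p-2)/(2p-2)}$. Formula (2) gives the leading term whenever $R$ has the order that this growth permits.

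The formula and its proof have three consequences.

First, $\Gamma_T$ can have order $T^\alpha$ for any $\alpha\in(0,1/2)$, already for linear programs with finitely supported right-hand sides, the class treated algorithmically in [GR12]. If instead $p=2$ and $R(\gamma)\sim K\sigma^2\gamma^2/2$, the gain for a bounded spectrum $\phi$ applied to the total cost tends to $K\int\phi\log\phi$.

Second, one can evaluate a nearly optimal policy under a different risk measure of the total cost. In the quadratic case just described, optimizing for a spectrum $\phi$ bounded away from zero loses $K\int\hat\phi\log(\hat\phi/\phi)$ under the spectrum $\hat\phi$.

Third, for the total cost, policies with exponentially fading memory gain at most $TR(\kappa/(\sigma\sqrt T))+o(a_T)$, where $\kappa$ is the risk of a standard normal variable. Markov policies in the original state reach this amount. In the quadratic case with CVaR at level 5%, it is about 71% of $\Gamma_T$, whatever the model.

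State augmentation for risk measures of the total cost is also studied by Bäuerle and Ott [BO11], Bäuerle and Glauner [BG21], and Chávez and Li [CL26]. These works concern dynamic programming equations, existence, and sample complexity. The closest asymptotic results known to us are those of Mandl [Man74] and Mandl and Romera Ayllón [MR87], who compare cost distributions of finite-state controlled processes on the scale $\sqrt T$. We use Mandl's martingale decomposition. Under our assumptions, however, the gain is invisible on that scale. Belkina and Rotar [BR06] compare the expected-cost optimal policy with its competitors in probability and almost surely. Other recent work treats asymptotic risk neutrality caused by discounting [MCK26] and the CVaR of the steady-state cost of one stage [WCH+26].

Two further ideas are borrowed. Our exponential estimate follows the use of Bernstein conditions in statistical learning [BM06]. The identity between entropy and drift energy is due to Föllmer [Föl85].

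Section 2 introduces the programs and the risk functionals. Section 3 proves (2). Section 4 treats mismatched criteria and fading memory, and section 5 gives examples.

We use the following notation.

- Arguments of risk measures are costs, so signs are opposite to those in [GR12].
- $\mathbb E_t$ is conditional expectation given $\xi_1,\dots,\xi_t$.
- $B$ is a standard Brownian motion, and $\Phi$ is the distribution function of $B_1$.
- $\operatorname{Ent}Y=\mathbb E[Y\log Y]-\mathbb EY\log\mathbb EY$ for $Y\ge0$.
- $c$ and $C$ are positive constants that do not depend on $T$ and may change from line to line.

## 2. Stationary programs and risk functionals

### 2.1. General setting

The state space $\mathcal X$ is Polish, with a bounded metric $d$. The data $\xi,\xi_1,\xi_2,\dots$ are i.i.d. in a Borel space. The multifunction $\chi$ has nonempty values and a Borel graph, and $f$ is bounded and Borel. Policies are universally measurable. The dynamic programming principle then holds for finite-horizon expected costs, and there are Markov policies that are $\varepsilon$-optimal from every stage and state [BS78, Chapter 8].

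**(H1)** There are $g\in\mathbb R$, a bounded function $h$, and a Borel selection $\pi$ of $\chi$ such that
$$
v(x,\xi):=\min_{y\in\chi(x,\xi)}\{f(x,\xi,y)+h(y)\}
$$
is attained at $\pi(x,\xi)$ and $\mathbb Ev(x,\xi)=g+h(x)$. The functions $f(\cdot,\xi,\cdot)$ and $v(\cdot,\xi)$ are Lipschitz, uniformly in $\xi$.

We add the terminal value $h(x_T)$ to $Z_T$ and leave $Z_1,\dots,Z_{T-1}$ unchanged. The trajectory $\bar x_t=\pi(\bar x_{t-1},\xi_t)$ then minimizes $\mathbb EZ_T$ for every $T$. Define the gap, the noise, and its variance by
$$
G(x,\xi,y)=f(x,\xi,y)+h(y)-v(x,\xi),
$$
$$
m(x,\xi)=v(x,\xi)-g-h(x),\qquad \nu(x)=\mathbb E\,m(x,\xi)^2.
$$
These functions are bounded and Lipschitz in the states. Also $G\ge0$ on feasible decisions, and $\mathbb Em(x,\xi)=0$.

**(H2)** There are numbers $a_T\ge1$ with $a_T=o(\sqrt T)$ such that, for all $T$, all $x$, and all measurable selections $y(\xi)\in\chi(x,\xi)$,
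$$
\mathbb E\,d(y(\xi),\pi(x,\xi))^2\le C\big(a_T\,\mathbb EG(x,\xi,y(\xi))+a_T^2/T\big).
$$

**(H3)** Trajectories of $\pi$ started at $x$ and $x'$ with common data satisfy $\sum_{t\ge0}\mathbb E\,d(\bar x_t,\bar x_t')^2\le C\,d(x,x')^2$.

*Remark 2.1.* Some sequence $a_T$ satisfies (H2) as soon as, for every $\varepsilon>0$, the gap is bounded away from zero on $\{d(y,\pi(x,\xi))\ge\varepsilon\}$. Indeed, $a_T=\varepsilon\sqrt T$ then works with $C=1$ for large $T$, and one lets $\varepsilon$ decrease slowly. We say that *growth has order* $p\ge2$ if $G\ge c\,d(y,\pi(x,\xi))^p$. In that case (H2) holds with
$$
a_T=T^\alpha,\qquad \alpha=\frac{p-2}{2p-2}.\tag{3}
$$
For $p>2$ this follows from $d^2\le ad^p+a^{-2/(p-2)}$.

For a policy $x=(x_t)$ with $x_0=\bar x_0$, put
$$
G_t=G(x_{t-1},\xi_t,x_t),\qquad A_t=\sum_{i\le t}G_i,\qquad \delta_t=d(x_t,\bar x_t),
$$
$$
\bar m_t=m(\bar x_{t-1},\xi_t),\qquad e_t=\bar m_t-m(x_{t-1},\xi_t),\qquad k_t=\tfrac12\big(\nu(\bar x_{t-1})-\nu(x_{t-1})\big).
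$$
Then $|e_t|+|k_t|\le C\delta_{t-1}$ and $\mathbb E_{t-1}e_t=0$. By definition,
$$
f(x_{t-1},\xi_t,x_t)+h(x_t)-h(x_{t-1})=g+m(x_{t-1},\xi_t)+G_t.
$$
Hence the saving $S_t=\bar Z_t-Z_t$ relative to $\pi$ is
$$
S_t=D_t+\mathbf 1_{t<T}\big(h(x_t)-h(\bar x_t)\big),\qquad D_t=\sum_{i\le t}(e_i-G_i).\tag{4}
$$

**Lemma 2.2.** *Assume* (H1)–(H3). *After replacing $d$ by an equivalent metric, there are $q<1$, $c_1>0$, and $\sigma\ge0$ such that, for every policy and initial state,*
$$
\mathbb E_{t-1}\delta_t^2\le q\,\delta_{t-1}^2+c_1\big(a_T\mathbb E_{t-1}G_t+a_T^2/T\big),\tag{5}
$$
$$
\sum_{t\le n}\mathbb E\delta_t^2\le C\big(a_T\mathbb EA_n+na_T^2/T\big),\tag{6}
$$
$$
|\mathbb E\nu(\bar x_t)-\sigma^2|\le Cq^{t/2}.\tag{7}
$$
*Moreover, $\mathbb E\,d(\bar x_t,\bar x'_t)^2\le q^td(x,x')^2$.*

*Proof.* The square root $d'$ of the sum in (H3) is a metric with $d^2\le d'^2\le Cd^2$. It satisfies
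$$
\mathbb E\,d'(\pi(x,\xi),\pi(x',\xi))^2=d'(x,x')^2-d(x,x')^2\le(1-1/C)\,d'(x,x')^2.
$$
Use $d'$ in place of $d$. Insert the point $\pi(x_{t-1},\xi_t)$ between $x_t$ and $\bar x_t$, and apply $(y+z)^2\le(1+\varepsilon)y^2+(1+1/\varepsilon)z^2$ with small $\varepsilon$. Together with (H2), this gives (5). Summation gives (6).

By contraction, the range of $\mathbb E\nu(\bar x_t)$ over all initial states has diameter at most $Cq^{t/2}$. By the Markov property, the closed convex hulls of these ranges decrease with $t$. Their common point is $\sigma^2$. ∎

### 2.2. Variance-penalized problems

For $\gamma\in\mathbb R$ let
$$
R_n(\gamma,x)=\sup\ \mathbb E\sum_{t=1}^n\Big[\frac\gamma2\big(\sigma^2-\nu(x_{t-1})\big)-G_t\Big],\tag{8}
$$
where the supremum is over policies starting at $x$. Equivalently, one minimizes the expected cost with stage cost $f+\gamma\nu/2$ and terminal value $h$. The sequence $\sup_xR_n(\gamma,x)$ is subadditive, so we may define
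$$
R(\gamma)=\lim_{n\to\infty}\frac1n\sup_xR_n(\gamma,x).
$$

**(H4)** We have $\sigma>0$, and $R_n(\gamma,\cdot)$ is Lipschitz uniformly in $n$ and $|\gamma|\le1$.

Assumptions (H1)–(H4) are in force through section 4. Put
$$
F_T(\lambda)=\frac T{a_T}R\Big(\frac\lambda{\sigma\sqrt T}\Big),\qquad B^T_t=\frac1{\sigma\sqrt T}\sum_{i\le t}\bar m_i.
$$
By (7), the covariances of the sequence $\nu(\bar x_t)$ decay geometrically, so its averages tend to $\sigma^2$ in $L_2$. The martingale central limit theorem [HH80, Corollary 3.1] gives $B^T_t\to B_s$ in law whenever $t/T\to s$.

**Lemma 2.3.**

(i) *$F_T$ is convex, and $0\le F_T(\lambda)\le C(|\lambda|+\lambda^2)$.*

(ii) *If $|\gamma|\le\lambda_0/\sqrt T$, every $\varepsilon$-optimal policy in* (8) *has $\mathbb EA_n\le C(\lambda_0)\,a_Tn/T+2\varepsilon$.*

(iii) *$\sup_{n,x}|R_n(\gamma,x)-nR(\gamma)|\to0$ as $\gamma\to0$.*

*Proof.* Each $R_n$ is convex in $\gamma$. By (7), the objective of $\pi$ in (8) is $O(|\gamma|)$ uniformly in $n$, so $R\ge0$. By (6), the objective of any other policy exceeds that of $\pi$ by
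$$
\begin{aligned}
\gamma\sum_{t\le n}\mathbb Ek_t-\mathbb EA_n
&\le C|\gamma|\sqrt{n(a_T\mathbb EA_n+na_T^2/T)}-\mathbb EA_n\\
&\le Cna_T\big(\gamma^2+|\gamma|/\sqrt T\big)-\tfrac12\mathbb EA_n.
\end{aligned}
$$
This proves (i) and (ii).

For (iii), suppress $\gamma$ and fix an integer $k\ge1$ with $k|\gamma|\le1$. Deleting stages, or appending stages of $\pi$, shows that $|R_n-R_{n-j}|\le Cj|\gamma|$. In particular $|R_n|\le Ck|\gamma|$ for $n\le2k$.

Let $n>2k$, and take a policy from $x$ that is $|\gamma|$-optimal for $R_n$. For $j\le2k$ and any $x'$, dynamic programming gives
$$
R_n(x)\le Ck|\gamma|-\mathbb EA_j+\mathbb ER_n(x_j),\qquad R_n(x')\ge-Ck|\gamma|+\mathbb ER_n(\bar x'_j).
$$
By (H4), $R_n$ has bounded oscillation, so the first inequality implies $\mathbb EA_{2k}\le C$. By (6) with $T=k$, some $j\in(k,2k]$ has $\mathbb E\delta_j\le Ca_k/\sqrt k$. Contraction then gives $\mathbb E\,d(x_j,\bar x'_j)\le Ca_k/\sqrt k$. Using (H4) again,
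$$
\sup_xR_n-\inf_xR_n\le C\big(k|\gamma|+a_k/\sqrt k\big)\quad\text{for all }n.
$$
Since $\inf_xR_n$ is superadditive and $\sup_xR_n$ is subadditive, $nR$ lies between them. Let $\gamma\to0$ and then $k\to\infty$. ∎

### 2.3. Extended polyhedral risk measures near the normal law

We let the probability space carry an independent uniform variable that policies do not observe. Let $\mathcal C$ be the class of law invariant coherent risk measures that are Lipschitz on $L_1$ and concave under mixtures of distributions. Spectral risk measures with bounded spectra belong to $\mathcal C$, and $\mathcal C$ is closed under convex combinations.

The finite coherent extended polyhedral risk measures on $L_1$ with affine right-hand side and complete recourse also belong to $\mathcal C$. Indeed, by [GR12, Proposition 2.12] they are continuous and have the form
$$
\rho(Z)=\inf_{A_1y_1\le a_1}\{c_1^\top y_1+\mathbb E\mathcal Q_2(y_1,-Z)\},
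$$
in the notation of that paper. This is an infimum of affine functions of the distribution. A continuous sublinear functional is Lipschitz.

By Kusuoka's theorem [Kus01], [Sha13], each $\rho\in\mathcal C$ with Lipschitz constant $b$ can be written as
$$
\rho(Z)=\max_{\phi\in\mathcal S}\int_0^1\phi(u)\,Q_Z(u)\,du.\tag{9}
$$
Here $Q_Z$ is the quantile function, and $\mathcal S$ is a set of nondecreasing probability densities bounded by $b$. We take $\mathcal S$ closed in $L_1$, hence compact by Helly's theorem.

**Lemma 2.4.** *For $Z=B_1$, the maximizer $\phi$ in* (9) *is unique. If $U_T\to B_1$ in law and $(U_T)$ is bounded in $L_2$, there are random variables $\Lambda_T\in[0,b]$ of mean one such that*
$$
\mathbb E[\Lambda_TU_T]=\rho(U_T),\qquad \mathbb E[\Lambda_TZ]\le\rho(Z)\ \text{ for all }Z,
$$
*and $\Lambda_T-\phi(\Phi(U_T))\to0$ in $L_2$.*

We call $\phi$ the *Gaussian spectrum* of $\rho$.

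*Proof.* Let $\phi_1,\phi_2$ be maximizers, and let $H$ be smooth with compact support. For small $\varepsilon$, the distribution functions of $B_1\pm\varepsilon H(B_1)$ are $\Phi\mp\varepsilon H\Phi'+O(\varepsilon^2)$, and they equal $\Phi$ outside a fixed compact set. Their even mixture is therefore within $O(\varepsilon^2)$ of the normal law in the Wasserstein distance $W_1$. By (9) and concavity,
$$
\begin{aligned}
\varepsilon\,\mathbb E\big[(\phi_1-\phi_2)(\Phi(B_1))\,H(B_1)\big]
&\le\rho(B_1+\varepsilon H(B_1))+\rho(B_1-\varepsilon H(B_1))-2\rho(B_1)\\
&\le O(\varepsilon^2).
\end{aligned}
$$
Since $H$ is arbitrary, $\phi_1=\phi_2$ almost everywhere.

Write $U_T=Q_{U_T}(V_T)$ with $V_T$ uniform. Let $\phi_T$ be a maximizer for $U_T$, and set $\Lambda_T=\phi_T(V_T)$. The first two properties follow from (9) and the rearrangement inequality. Since $U_T\to B_1$ in $W_1$, compactness and uniqueness give $\phi_T\to\phi$ in $L_1$. The distribution functions of $U_T$ converge uniformly, so $V_T-\Phi(U_T)\to0$. As $\phi$ is bounded and almost everywhere continuous, the last claim follows. ∎

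Fix a probability measure $\vartheta$ on $(0,1]$ with no atom in $(0,1)$. Fix also a Borel map $s\mapsto\rho^s\in\mathcal C$ taking finitely many values. With $t(s)=\lceil sT\rceil$, our criterion is
$$
\mathcal R_T(x)=\int\rho^s(Z_{t(s)})\,\vartheta(ds).\tag{10}
$$
This is the criterion of [GR12, (38)–(39)] with weights that follow a fixed profile. The expectation term there can be included in $\rho^1$. Define
$$
\Gamma_T(x)=\mathcal R_T(\bar x)-\mathcal R_T(x),\qquad \Gamma_T=\sup_x\Gamma_T(x).
$$

## 3. The value of risk aversion

### 3.1. The asymptotic formula

Call a family $\psi=(\psi_s(y))$ *admissible* if it is Borel, bounded, and nonnegative, and each $\psi_s$ is almost everywhere continuous. Set
$$
u_s(r,y)=\mathbb E\,\psi_s(y+B_{s-r})\quad(r\le s),\qquad u(r,y)=\int_{(r,1]}u_s(r,y)\,\vartheta(ds),
$$
$$
M_r=u(r,B_r),\qquad N_r=\int_{(r,1]}\partial_yu_s(r,B_r)\,\vartheta(ds).
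$$
Where $M_r=0$ we also have $N_r=0$, and ratios are then read as zero. The family associated with (10) is
$$
\psi_s(y)=\phi_s\big(\Phi(y/\sqrt s)\big),\tag{11}
$$
where $\phi_s$ is the Gaussian spectrum of $\rho^s$. For this family $N\ge0$. One may view $M_r$ as the marginal weight of a unit of cost paid at time $rT$, and $N_r/M_r$ as the local risk aversion.

**Theorem 3.1.** *Assume* (H1)–(H4), *and let the criterion be* (10). *With $M$ and $N$ defined from* (11),
$$
\Gamma_T=T\,\mathbb E\int_0^1M_r\,R\Big(\frac{N_r}{\sigma\sqrt T\,M_r}\Big)\,dr+o(a_T).
$$

By Lemma 2.3(i), every sequence of horizons has a subsequence along which
$$
F_T\to F\quad\text{locally uniformly on }\mathbb R,\tag{12}
$$
where $F$ is convex and $0\le F(\lambda)\le C(|\lambda|+\lambda^2)$. For such $F$ write
$$
I_F(\psi)=\mathbb E\int_0^1M_rF(N_r/M_r)\,dr.
$$
We shall prove that $\Gamma_T/a_T\to I_F(\psi)$ along each such subsequence.

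Call an admissible family *smooth* if it is bounded away from zero and its first four derivatives in $y$ are bounded uniformly in $s$. For every admissible $\psi$, the family $\psi^\varepsilon_s(y)=\varepsilon+\mathbb E\psi_s(y+\varepsilon B_1)$ is smooth, and
$$
\int\mathbb E(\psi_s^\varepsilon-\psi_s)^2(B_s)\,\vartheta(ds)\to0\quad\text{as }\varepsilon\downarrow0.\tag{13}
$$

**Lemma 3.2.** *For admissible $\psi$, we have $\mathbb E\int_0^1N_r^2/M_r\,dr<\infty$ and $I_F(\psi^\varepsilon)\to I_F(\psi)<\infty$.*

*Proof.* Put $M^s_r=u_s(r,B_r)$ and $N^s_r=\partial_yu_s(r,B_r)$, so that $dM^s=N^s\,dB$. Itô's formula for $M^s\log M^s$, with localization and bounded convergence, gives Föllmer's identity
$$
\mathbb E\int_0^s\frac{(N^s_r)^2}{M^s_r}\,dr=2\operatorname{Ent}\psi_s(B_s).\tag{14}
$$
By the Cauchy–Schwarz inequality,
$$
\frac{N_r^2}{M_r}\le\int_{(r,1]}\frac{(N_r^s)^2}{M_r^s}\,\vartheta(ds).\tag{15}
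$$
This proves finiteness, because $MF(N/M)\le C(M+N^2/M)$.

By (13) and the Itô isometry, the processes $M^s,N^s$ of $\psi^\varepsilon$ converge to those of $\psi$ in $L_2(\mathbf 1_{r<s}\,dr\otimes\vartheta\otimes\mathbb P)$. Hence the integrands $(N^s)^2/M^s$ converge in measure. Their total integrals converge by (14), so they converge in $L_1$ by Scheffé's lemma. By (15), the integrands of $I_F(\psi^\varepsilon)$ are uniformly integrable. They also converge in measure, which completes the proof. ∎

### 3.2. Reduction to a linear functional

A *weight* is a jointly measurable family $\Lambda=(\Lambda_s)$ of random variables with values in a fixed interval $[0,b]$. Constants may depend on $b$. Let $\|\Lambda\|$ be the norm in $L_2(\vartheta\otimes\mathbb P)$, and put
$$
\ell_T(\Lambda,x)=\frac1{a_T}\int\mathbb E[\Lambda_sS_{t(s)}]\,\vartheta(ds),\qquad \ell_T^*(\Lambda)=\sup_x\ell_T(\Lambda,x)\ge0.
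$$
A sequence of policies is *moderate* if $\|A_T\|_2\le La_T$ for some fixed $L\ge1$. By (4) and (6), it then satisfies
$$
\sum_{t\le T}\mathbb E\delta_t^2\le CLa_T^2,\qquad \max_{t\le T}\big(\|D_t\|_2+\|S_t\|_2\big)\le CLa_T.\tag{16}
$$
A risk-averse optimal policy need not be moderate, since CVaR ignores costs on favorable paths. The next lemma removes this difficulty.

**Lemma 3.3.** *Let $\ell_T(\Lambda,x)\ge-1$ and $L\ge1$. Let $x'$ follow $x$ up to the first time $\tau$ with $A_\tau\ge La_T$, and follow $\pi$ afterwards. Then $A'_T\le CLa_T$, and*
$$
\int\mathbb E[\Lambda_sA_{t(s)}]\,\vartheta(ds)\le Ca_T,\qquad
\int\mathbb E\big[\Lambda_s(S_{t(s)}-S'_{t(s)})^+\big]\,\vartheta(ds)\le\frac{Ca_T}{\sqrt L}.\tag{17}
$$
*Consequently, for any two weights and every $L\ge1$,*
$$
|\ell_T^*(\Lambda)-\ell_T^*(\Lambda')|\le C\big(L^{-1/2}+L\|\Lambda-\Lambda'\|\big).\tag{18}
$$

*Proof.* Write $a=a_T$. For an arbitrary policy, define
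$$
\Theta_t=\frac{D_t+A_t/2}{a}+\frac{\delta_t^2}{4c_1a^2}.
$$
Its increments are bounded, because $a\ge1$. By (5),
$$
\mathbb E_{t-1}\Delta\Theta_t\le-\frac{\mathbb E_{t-1}G_t}{4a}-\frac{(1-q)\delta_{t-1}^2}{4c_1a^2}+\frac1{4T}.
$$
Using also $e_t^2\le C\delta_{t-1}^2$, $G_t^2\le CG_t$, and $\delta_t^4\le C\delta_t^2$, we get
$$
\mathbb E_{t-1}(\Delta\Theta_t)^2\le C\Big(\frac{\mathbb E_{t-1}G_t}a+\frac{\delta_{t-1}^2}{a^2}+\frac1T\Big).
$$
Since $e^z\le1+z+z^2$ for $z\le1$, there is $\eta>0$, independent of $T$ and of the policy, such that $\exp(\eta\Theta_t-t/T)$ is a supermartingale. Therefore
$$
\mathbb P\Big(\max_{t\le T}(D_t+A_t/2)\ge za\Big)\le e^{1-\eta z}.
$$
By (4), it follows that
$$
\Big\|\max_{t\le T}(S_t+A_t/2)^+\Big\|_2\le Ca.\tag{19}
$$

Together with $\ell_T(\Lambda,x)\ge-1$, this gives the first bound in (17). Hence
$$
\int\mathbb E[\Lambda_s\mathbf 1_{\tau\le t(s)}]\,\vartheta(ds)\le C/L.
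$$
The difference $S_t-S'_t$ vanishes for $t\le\tau$. Afterwards it is the saving of $x$ relative to $\pi$ restarted at $x_\tau$. Applying (19) conditionally from time $\tau$ gives $\|\max_t(S_t-S'_t)^+\|_2\le Ca$. The Cauchy–Schwarz inequality now yields the second bound in (17).

The bound on $A'_T$ holds because $G$ is bounded. For (18), truncate a nearly optimal policy for one weight, and use (16) to pass to the other weight. ∎

An admissible family $\psi$ defines the weight $\Psi^T_s=\psi_s(B^T_{t(s)})$.

**Lemma 3.4.** *Let $\psi$ be given by* (11). *There are weights $\bar\Lambda^T$ with $\mathbb E\bar\Lambda^T_s=1$ and $\|\bar\Lambda^T-\Psi^T\|\to0$ such that every policy satisfies*
$$
\Gamma_T(x)\le a_T\,\ell_T(\bar\Lambda^T,x).\tag{20}
$$
*Every moderate sequence satisfies*
$$
\Gamma_T(x^T)/a_T=\ell_T(\Psi^T,x^T)+o(1).\tag{21}
$$

*Proof.* Fix $s$ and write $t=t(s)$. The variable $(\bar Z_t-gt)/(\sigma\sqrt{sT})$ differs from $B_t^T/\sqrt s$ by $o(1)$ in $L_2$. For a moderate sequence the same holds with $Z_t$, by (16) and $a_T=o(\sqrt T)$. Let $\bar\Lambda_s^T$ and $\Lambda_s^T$ be the densities that Lemma 2.4 supplies for these two variables. Then
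$$
\mathbb E[\Lambda_s^TS_t]\le\rho^s(\bar Z_t)-\rho^s(Z_t)\le\mathbb E[\bar\Lambda_s^TS_t],
$$
and the right inequality holds for every policy. The densities can be chosen to depend on $s$ only through $(t(s),\rho^s)$, so they are measurable in $s$.

Both densities differ from $\Psi^T_s$ by $o(1)$ in $L_2$, because $\psi_s$ is bounded and almost everywhere continuous. Now use (16) and dominated convergence in $s$. ∎

### 3.3. Decomposition by blocks of stages

Fix $J$, and let $t_j=\lfloor jT/J\rfloor$. For $0\le j<J$ put
$$
X_j=\frac1{a_T\sigma\sqrt T}\sum_{t_j<t\le t_{j+1}}k_t,\qquad Y_j=\frac1{a_T}\sum_{t_j<t\le t_{j+1}}G_t.
$$
These measure the variance removed and the gap paid in block $j$.

Let $\lambda$ be bounded and known at time $t_j$, and put $\gamma=\lambda/(\sigma\sqrt T)$. By (7), $a_T\mathbb E_{t_j}[\lambda X_j-Y_j]$ differs by $O(|\gamma|)$ from the objective of (8) over the block. Lemma 2.3(iii) therefore gives
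$$
\mathbb E_{t_j}[\lambda X_j-Y_j]\le F_T(\lambda)/J+o(1).\tag{22}
$$
The error is uniform over policies, histories, and bounded sets of $\lambda$. Equality holds in (22) if the block is run with a $1/T$-optimal policy for (8).

**Lemma 3.5.** *Let $\psi$ be smooth, and put $M^T_t=u(t/T,B_t^T)$ and $N^T_t=\partial_yu(t/T,B_t^T)$. For every fixed $L$,*
$$
\lim_{J\to\infty}\limsup_{T\to\infty}\ \sup_{\|A_T\|_2\le La_T}\Big|\ell_T(\Psi^T,x)-\sum_{j<J}\mathbb E\big[N^T_{t_j}X_j-M^T_{t_j}Y_j\big]\Big|=0.
$$
*The same holds if $M^T,N^T$ are evaluated at $t_{(j-1)^+}$ instead of $t_j$.*

*Proof.* Write $a=a_T$. Constants may depend on $L$ and $\psi$, but not on $s$. By (16),
$$
\mathbb E|D_t|\le Ca,\qquad\sum_t\mathbb Ee_t^2\le Ca^2,\qquad\sum_t\mathbb E(|e_t|+G_t)\le Ca\sqrt T.\tag{23}
$$
Fix $s$, let $n=t(s)$, and put $U_t=u_s(\min(t/T,s),B^T_t)$. Let $U'_t,U''_t$ be the corresponding derivatives in $y$. Taylor's formula and the heat equation give
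$$
\Delta U_t=\frac{U'_{t-1}\bar m_t}{\sigma\sqrt T}+\frac{U''_{t-1}(\bar m_t^2-\sigma^2)}{2\sigma^2T}+O(T^{-3/2})
$$
for $t<n$. At $t=n$ the error is $O(1/T)$. Since $U_n=\Psi_s^T$ and $D_0=0$,
$$
\mathbb E[\Psi^T_sD_n]=\sum_{t\le n}\mathbb E[D_{t-1}\Delta U_t]+\sum_{t\le n}\mathbb E[U_t(e_t-G_t)].\tag{24}
$$

The first sum in (24) equals
$$
\frac1{2\sigma^2T}\sum_{t\le n}\mathbb E\big[U''_{t-1}D_{t-1}(\nu(\bar x_{t-1})-\sigma^2)\big]+O(a/\sqrt T).
$$
By (7), the function $w(x)=\sum_{i\ge0}(\mathbb E[\nu(\bar x_i)\mid\bar x_0=x]-\sigma^2)$ is bounded, and
$$
\nu(\bar x_{t-1})-\sigma^2=w(\bar x_{t-1})-\mathbb E_{t-1}w(\bar x_t).
$$
By (23) and $|\Delta U''_t|\le C/\sqrt T$, the sequence $U''_tD_t$ has expected total variation at most $Ca\sqrt T$. Summation by parts shows that the first sum in (24) is $O(a/\sqrt T)$.

For the second sum, expanding $(\bar m_t-e_t)^2$ gives
$$
\mathbb E_{t-1}[\bar m_te_t]=k_t+\tfrac12\mathbb E_{t-1}e_t^2.
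$$
Also $\mathbb E[U_te_t]=\mathbb E[e_t\Delta U_t]$ and $|\Delta U_t|\le C/\sqrt T$. By (23) and $\mathbb EA_T\le Ca$, the second sum is
$$
\sum_{t\le n}\mathbb E\Big[\frac{U'_{t-1}k_t}{\sigma\sqrt T}-U_{t-1}G_t\Big]+O(a^2/\sqrt T).
$$
The error is $o(a)$.

We may replace $S$ by $D$ in $\ell_T$. Indeed, with $\theta_t=\vartheta(((t-1)/T,t/T])$,
$$
\sum_{t<T}\theta_t\mathbb E\delta_t\le Ca\max_{t<T}\sqrt{\theta_t}=o(a),
$$
because $\vartheta$ has no atom in $(0,1)$. Integrate (24) in $s$, noting that $t\le t(s)$ exactly when $s>(t-1)/T$. We obtain
$$
\ell_T(\Psi^T,x)=\frac1a\sum_{t\le T}\mathbb E\Big[\frac{N^T_{t-1}k_t}{\sigma\sqrt T}-M^T_{t-1}G_t\Big]+o(1).
$$

It remains to freeze the coefficients on blocks. The functions $u$ and $\partial_yu$ are bounded and uniformly continuous on $[0,1)\times\mathbb R$. By Burkholder's inequality, the largest oscillation of $B^T$ over two consecutive blocks has fourth moment at most $C/J$ for $T\ge J$. So the largest such oscillation of $M^T$ and $N^T$ tends to zero in $L_2$ as $J\to\infty$, uniformly in $T\ge J$. By (16), the variable $\sum_t|k_t|/(a\sqrt T)+A_T/a$ is bounded in $L_2$. The Cauchy–Schwarz inequality gives both assertions. ∎

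**Proposition 3.6.** *Along a subsequence satisfying* (12), *$\ell_T^*(\Psi^T)\to I_F(\psi)$ for every admissible $\psi$.*

*Proof.* First let $\psi$ be smooth. Then $|\partial_yu|\le Cu$, so the ratios $\lambda_j=N^T_{t_j}/M^T_{t_j}$ are bounded independently of $T$ and $J$. The function $uF(\partial_yu/u)$ is bounded and uniformly continuous. By the central limit theorem,
$$
\lim_{J\to\infty}\lim_{T\to\infty}\frac1J\sum_{j<J}\mathbb E\big[M^T_{t_j}F_T(\lambda_j)\big]=I_F(\psi).\tag{25}
$$

For the upper bound, truncate nearly optimal policies at level $L$. By Lemma 3.3, they become moderate and $\ell_T$ decreases by at most $C/\sqrt L$. Lemma 3.5, (22), and (25) give $\limsup\ell_T^*(\Psi^T)\le I_F(\psi)+C/\sqrt L$. Let $L\to\infty$.

For the lower bound, round $\lambda_j$ to a multiple of $1/T$, so that it takes finitely many values. This changes the block values by $o(1)$. In block $j$, use a Markov policy for (8) with $\gamma=\lambda_j/(\sigma\sqrt T)$ that is $1/T$-optimal from every stage and state. Summing Lemma 2.3(ii) over the remaining blocks gives $\mathbb E_t[A_T-A_t]\le Ca_T$ for all $t$, with $C$ independent of $J\le T$. Hence
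$$
\mathbb EA_T^2\le2\sum_t\mathbb E\big[G_t\,(G_t+\mathbb E_t[A_T-A_t])\big]\le Ca_T^2.\tag{26}
$$
These policies are therefore moderate uniformly in $J$, and they give equality in (22). Lemma 3.5 and (25) yield $\liminf\ell_T^*(\Psi^T)\ge I_F(\psi)$.

For general $\psi$, the central limit theorem shows that $\|\Psi^T-\Psi^{\varepsilon,T}\|^2$ tends to the integral in (13). Apply (18) and Lemma 3.2, letting $T\to\infty$, then $\varepsilon\to0$, then $L\to\infty$. ∎

*Proof of Theorem 3.1.* Work along a subsequence satisfying (12). By (20), (18), and Proposition 3.6,
$$
\Gamma_T/a_T\le\ell_T^*(\bar\Lambda^T)=\ell_T^*(\Psi^T)+o(1)\to I_F(\psi).
$$
Conversely, truncate nearly optimal policies for $\ell_T^*(\Psi^T)$ at level $L$. By (17) and (21), $\liminf\Gamma_T/a_T\ge I_F(\psi)-C/\sqrt L$. Thus $\Gamma_T/a_T\to I_F(\psi)$.

By Lemmas 2.3(i) and 3.2 and dominated convergence, $I_{F_T}(\psi)\to I_F(\psi)$ as well. Every sequence of horizons has such a subsequence, so $\Gamma_T=a_TI_{F_T}(\psi)+o(a_T)$. This is the assertion. ∎

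**Corollary 3.7.** *In the setting of Theorem 3.1, let growth have order $p\ge2$. Put $p'=p/(p-1)$, and take $\alpha$ from* (3). *Then $\Gamma_T=O(T^\alpha)$, and the following hold.*

(i) *Suppose that $R(\gamma)\ge c\gamma^{p'}$ for small $\gamma>0$, and that $\rho^s$ differs from the expectation on a set of positive $\vartheta$-measure. Then $\Gamma_T\ge cT^\alpha$ for large $T$.*

(ii) *If $R(\gamma)/(\sigma\gamma)^{p'}\to K/p'$ as $\gamma\downarrow0$, then*
$$
\frac{\Gamma_T}{T^\alpha}\to\frac K{p'}\,\mathbb E\int_0^1M_r\Big(\frac{N_r}{M_r}\Big)^{p'}dr.
$$

(iii) *If, in* (ii), *$p=2$ and $\vartheta$ is the unit mass at $1$, then $\Gamma_T\to K\int_0^1\phi_1\log\phi_1$. For CVaR at level $\varepsilon$, the limit is $K\log(1/\varepsilon)$.*

*Proof.* The upper bound follows from Lemmas 2.3(i) and 3.2. Note that $1-\alpha=p'/2$. In (i), we get $\liminf F_T(\lambda)\ge c\lambda^{p'}$ for $\lambda>0$. If $\rho^s$ is not the expectation, then $\rho^s(B_1)>0$ by (9), so $\phi_s$ is nonconstant. Thus $N>0$ on a set of positive measure, and Fatou's lemma applies. Part (ii) follows by dominated convergence, and (iii) follows from (14). ∎

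*Remark 3.8.* The proof also produces asymptotically optimal policies. Choose $L$ large, then $\varepsilon$ small, then $J$ large, and truncate the block policy for $\psi^\varepsilon$ at level $L$. This policy monitors $\bar x_t$, $B_t^T$, and $A_t$, but every dynamic program that it uses has only the original state.

If $a_T\to\infty$, the terminal value $h$ may be omitted, since this changes the gain over $\pi$ by $O(1)$.

## 4. Risk measures of the total cost

In this section $\vartheta$ is the unit mass at $1$, so the criterion is $\rho(Z_T)$ with $\rho\in\mathcal C$. We drop the index $s$.

### 4.1. Optimizing the wrong risk measure

Let $\hat\rho\in\mathcal C$ be a second risk measure, and mark its associated quantities with hats. Put $\lambda_r=N_r/M_r$ and $\hat\lambda_r=\hat N_r/\hat M_r$.

**Theorem 4.1.** *Assume* (H1)–(H4). *Suppose that $F_T\to F$ on $[0,\infty)$, that $F$ is differentiable on $(0,\infty)$, and that $\rho$ is not the expectation. Define*
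$$
\Delta=\mathbb E\int_0^1\hat M_r\big[F(\hat\lambda_r)-F(\lambda_r)-F'(\lambda_r)(\hat\lambda_r-\lambda_r)\big]\,dr\in[0,\infty].
$$
*Every sequence of policies $x^T$ that is $o(a_T)$-optimal for $\rho$ satisfies*
$$
\liminf_{T\to\infty}\frac{\hat\Gamma_T-\hat\Gamma_T(x^T)}{a_T}\ge\Delta.
$$
*If $\rho=\theta\,\mathbb E+(1-\theta)\rho_0$ with $0<\theta<1$ and $\rho_0\in\mathcal C$, the limit exists and equals $\Delta$. If $F(\lambda)=K\lambda^2/2$ with $K>0$, then $\Delta=K\int_0^1\hat\phi\log(\hat\phi/\phi)$.*

*Proof.* Pass to a subsequence satisfying (12), and let $i(\varepsilon)=I_F(\psi+\varepsilon\hat\psi)$. The map $(M,N)\mapsto MF(N/M)$ is convex. It is differentiable at $(M_r,N_r)$, because both coordinates are positive. Monotone convergence of difference quotients gives
$$
i'(0+)=I_F(\hat\psi)-\Delta.
$$
Apply (20) to both risk measures, followed by (18) and Proposition 3.6. For $\varepsilon>0$ this gives
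$$
\Gamma_T(x^T)+\varepsilon\hat\Gamma_T(x^T)\le a_T\big(i(\varepsilon)+o(1)\big).
$$
Since $\Gamma_T(x^T)/a_T\to i(0)$, we get $\limsup\hat\Gamma_T(x^T)/a_T\le i'(0+)$. As $\hat\Gamma_T/a_T\to I_F(\hat\psi)$, the first assertion follows.

Now let $\rho=\theta\,\mathbb E+(1-\theta)\rho_0$. Then $\psi\ge\theta$, and we may take $\bar\Lambda^T\ge\theta$. Truncate $x^T$ at level $L$. Near optimality and $\ell_T^*(\bar\Lambda^T)\to i(0)$ imply
$$
\mathbb E[\bar\Lambda^T(S_T-S'_T)]\ge-o(a_T).
$$
Together with (17), this gives $\theta\,\mathbb E|S_T-S'_T|\le(C/\sqrt L+o(1))a_T$. The risk measures are Lipschitz on $L_1$ and the weights are bounded. Letting $L\to\infty$ shows that (21) holds for $x^T$ itself, for both $\rho$ and $\hat\rho$.

For small $\varepsilon>0$, the family $\psi-\varepsilon\hat\psi$ is admissible. Hence
$$
\Gamma_T(x^T)-\varepsilon\hat\Gamma_T(x^T)\le a_T\big(i(-\varepsilon)+o(1)\big),
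$$
and $\liminf\hat\Gamma_T(x^T)/a_T\ge i'(0-)$. Monotone convergence gives $i'(0-)=i'(0+)$, which proves the second assertion.

In the quadratic case, (14) gives $i(\varepsilon)=K\operatorname{Ent}\big((\psi+\varepsilon\hat\psi)(B_1)\big)$ for $\varepsilon\ge0$. Thus $i'(0+)=K\int\hat\phi\log\phi$, while $I_F(\hat\psi)=K\int\hat\phi\log\hat\phi$. ∎

*Remark 4.2.* Take $\hat\rho=\mathbb E$ in the setting of Corollary 3.7(iii), with $K>0$. If $\rho$ contains a positive multiple of the expectation, risk aversion raises the expected cost by $K\int_0^1\log(1/\phi)+o(1)$. For pure CVaR this integral is infinite. Every $o(1)$-optimal sequence of policies then has an excess expected cost tending to infinity, although its gain in CVaR stays bounded. The expectation term in the criterion of [GR12] prevents this.

### 4.2. Policies without the additional state

Call a sequence of policies *forgetful* if there are $C$ and $q_1<1$ with the following property. For all $T$, $t$, and $k$, any two values of $(\xi_1,\dots,\xi_t)$, followed by common data, produce states with
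$$
\mathbb E\,d(x_{t+k},x'_{t+k})\le Cq_1^k.
$$

**Theorem 4.3.** *Assume* (H1)–(H4), *and put $\kappa=\rho(B_1)$.*

(i) *Every forgetful sequence satisfies $\Gamma_T(x^T)\le TR(\kappa/(\sigma\sqrt T))+o(a_T)$.*

(ii) *There are Markov policies $x_t=\pi^T_t(x_{t-1},\xi_t)$ with $\Gamma_T(x^T)\ge TR(\kappa/(\sigma\sqrt T))-o(a_T)$.*

*Proof.* It suffices to work along subsequences satisfying (12) and to compare the normalized gain with $F(\kappa)$. For the smooth family $\psi^\varepsilon$, the central limit theorem and Gaussian integration by parts give
$$
\mathbb EM^T_{t_j}\to\mu_\varepsilon:=\mathbb E\psi^\varepsilon(B_1),\qquad \mathbb EN^T_{t_j}\to\kappa_\varepsilon:=\mathbb E[B_1\psi^\varepsilon(B_1)].
$$
Moreover, $(\mu_\varepsilon,\kappa_\varepsilon)\to(1,\kappa)$ as $\varepsilon\to0$.

(i) Since $R\ge0$, we may assume $\Gamma_T(x^T)\ge0$. Forgetfulness and the Lipschitz property of $G$ give $|\mathbb E_tG_{t+k}-\mathbb EG_{t+k}|\le Cq_1^k$. Therefore $\operatorname{Var}A_T\le C\,\mathbb EA_T$. By (20) and (17),
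$$
Ca_T\ge\mathbb E[\bar\Lambda^TA_T]\ge\mathbb EA_T-C\sqrt{\mathbb EA_T}.
$$
So the sequence is moderate.

By (21), (16), and (13), we may replace $\Gamma_T(x^T)/a_T$ by $\ell_T(\Psi^{\varepsilon,T},x^T)$, with an error that vanishes as $T\to\infty$ and then $\varepsilon\to0$. Apply Lemma 3.5 with coefficients taken one block earlier. Both $x^T$ and $\bar x$ are forgetful. Hence the conditional means of $X_j,Y_j$ at time $t_{(j-1)^+}$ differ uniformly by $o(1)$ from their means. By (22), the block sum is
$$
\sum_j(\kappa_\varepsilon\mathbb EX_j-\mu_\varepsilon\mathbb EY_j)+o(1)\le\mu_\varepsilon F(\kappa_\varepsilon/\mu_\varepsilon)+o(1).
$$
Let $T\to\infty$, then $J\to\infty$, then $\varepsilon\to0$.

(ii) Let $F$ be differentiable at $\lambda$. Take a Markov policy for (8), with $n=T$ and $\gamma=\lambda/(\sigma\sqrt T)$, that is $1/T$-optimal from every stage and state. It is moderate, as in (26). By Lemma 2.3(iii), applied at both ends of a block, it gives equality in (22) at $\lambda$.

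Compare this equality with (22) at nearby values on either side of $\lambda$. Uniformly in the history, we obtain
$$
J\,\mathbb E_{t_j}X_j\to F'(\lambda),\qquad J\,\mathbb E_{t_j}Y_j\to\lambda F'(\lambda)-F(\lambda).
$$
By Lemma 3.5 and the same smoothing argument, the normalized gain tends to $F(\lambda)+(\kappa-\lambda)F'(\lambda)$. Let $\lambda\to\kappa$ through points of differentiability. ∎

In the setting of Corollary 3.7(iii), with $K>0$ and $\rho\ne\mathbb E$, the amount in Theorem 4.3 is asymptotically the fraction
$$
\frac{\kappa^2}{2\int_0^1\phi\log\phi}
$$
of $\Gamma_T$. This fraction does not depend on the program. For CVaR at levels 10%, 5%, and 1%, it is about 0.67, 0.71, and 0.77.

## 5. Linear and convex stochastic programs

*Example 5.1 (every exponent occurs for a finitely supported linear program).* Fix $p>2$ and put $\beta=2^{-p}<1/4$. Let $\mathcal X=[0,1]$ and $\chi\equiv[0,1]$. The data $\xi=(\xi',\xi'')$ have independent components, with $\xi'$ uniform on $\{-1,2\}$, $\mathbb P(\xi''=0)=\beta$, and $\mathbb P(\xi''=2)=1-\beta$. Let
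$$
f(x,\xi,y)=|\xi'-x|+(2x-\xi''-y)^+.
$$
With two bounded epigraph variables per stage, this is a stochastic linear program with random right-hand side and four outcomes per stage.

Let $h$ be the piecewise linear interpolant of $\beta x^p/(1-\beta)$ at $0$ and at the points $2^{-k}$, $k\ge0$. It is convex and increasing, has slope at most $2\beta$, and satisfies $cx^p\le h(x)\le Cx^p$. The minimizer in (H1) is $\pi=\mathbf 1_{\xi''=0}\min(2x,1)$.

We have $h(2x)=h(x)/\beta$ for $x\le1/2$, and $2x-1+h(1)=h(x)/\beta$ for $x\ge1/2$. Thus
$$
v(x,\xi)=|\xi'-x|+\mathbf 1_{\xi''=0}\,h(x)/\beta,
$$
and (H1) holds with $g=3/2$. Moreover,
$$
\nu(x)=\big(\tfrac12-x\big)^2+\frac{1-\beta}\beta h(x)^2.
$$
The trajectory of $\pi$ is absorbed at $0$, so $\sigma^2=1/4$.

For $y\ge\pi$ we have $G=h(y)-h(\pi)\ge h(y-\pi)$. For $y<\pi$ we have $G\ge(1-2\beta)(\pi-y)$. Hence growth has order $p$. Assumption (H3) holds because $\pi$ contracts mean square distances by the factor $4\beta<1$. Assumption (H4) holds because $\chi$ is constant, so the initial state affects only the first term of (8).

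For $0<\delta<1$, consider the policy $x_t=\max(\delta,\pi(x_{t-1},\xi_t))$ started at $\delta$. It satisfies $x_t\ge\delta$, $G_t\le h(\delta)$, and $\mathbb Ex_t^2\le\delta^2/(1-4\beta)$. Since $\sigma^2-\nu(x)\ge x-Cx^2$, for $\gamma>0$ we get
$$
R(\gamma)\ge\tfrac\gamma2(\delta-C\delta^2)-C\delta^p.
$$
Taking $\delta$ to be a small multiple of $\gamma^{1/(p-1)}$ gives $R(\gamma)\ge c\gamma^{p'}$ for small $\gamma$. By Corollary 3.7, every criterion (10) that is not risk-neutral satisfies
$$
cT^{(p-2)/(2p-2)}\le\Gamma_T\le CT^{(p-2)/(2p-2)}
$$
for large $T$, with or without the terminal value. As $p$ varies, the exponent covers $(0,1/2)$.

*Example 5.2 (an inventory problem).* Let demand $\xi$ be uniform on $[0,1]$. Let the stock $x\in[0,1]$ have unit holding cost and unit sales margin, with lost sales. Eliminating sales and orders from the stage linear program gives
$$
f=2(x-\xi)^+-x,\qquad \chi(x,\xi)=[(x-\xi)^+,1].
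$$
With $z=x-1/2$, put $h(x)=z^2$ for $z\le0$ and $h(x)=2(e^z-1-z)$ for $z\ge0$. Direct integration verifies (H1) with $g=-1/4$ and $\pi=\max(x-\xi,1/2)$. Since $h''\ge2$, growth has order $2$.

Consider any base-stock policy $x_t=\max(x_{t-1}-\xi_t,s_t)$ with deterministic levels $s_t\in[0,1]$. It is nonexpansive, and two trajectories merge once the demands sum to at least one. The probability that $k$ demands fail to do so is $1/k!$. This proves (H3). It also shows that all sequences of base-stock policies are forgetful.

Given any policy from $x$, the policy $x'_t=\max(x_t,x'-\sum_{i\le t}\xi_i)$ is feasible from $x'$. It satisfies $\sum_{t\ge0}\mathbb E|x_t-x'_t|\le e|x-x'|$, which gives the Lipschitz bound in (H4).

Near $1/2$ we have $\nu(x)=4x^3/3-x^4+O(|z|^3)$. Thus $\sigma^2=5/48$ and $\nu'(1/2)=1/2$. Any constant stock level can be maintained, so
$$
R(\gamma)=\max_{x\in[0,1]}\Big\{\frac\gamma2(\sigma^2-\nu(x))-z^2\Big\}\sim\frac{\gamma^2}{64}.
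$$
Hence $K=3/10$. For CVaR of the total cost at level $\varepsilon$, we obtain $\Gamma_T\to\frac3{10}\log(1/\varepsilon)$.

A nested criterion built from one-step convex risk measures has convex value functions in this model. It therefore has an optimal base-stock policy, even if the risk measures depend on $t$ and $T$. By Theorem 4.3, these policies capture asymptotically at most about 71% of the attainable reduction of CVaR at level 5%.

*Example 5.3 (constrained convex programs in any dimension).* Let $\mathcal X\subset\mathbb R^n$ be compact and convex. Let $\chi(x,\xi)=Px+U(\xi)\subset\mathcal X$, where $U(\xi)$ is compact and convex and $P$ has spectral radius below one. Suppose that $f-c|y|^2$ is convex in $(x,y)$, and that $f$ has uniformly bounded derivatives in $(x,y)$ up to order two.

Using the same controls from different initial states shows that the discounted value functions are uniformly Lipschitz and semiconcave. They are also convex. Letting the discount rate vanish gives (H1) with $h$ convex and semiconcave. The same use of controls gives the Lipschitz bound in (H4). Strong convexity gives growth of order $2$.

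The average of the optimal trajectories from $x$ and $x'$ is feasible from their midpoint. Therefore
$$
\frac c4\sum_{t\ge1}\mathbb E|\bar x_t-\bar x'_t|^2\le\frac{h(x)+h(x')}2-h\Big(\frac{x+x'}2\Big)\le C|x-x'|^2,
$$
which is (H3). Thus Theorem 3.1 holds with error $o(1)$ whenever $\sigma>0$.

## 6. Conclusion

Under (H1)–(H4), the program affects the value of risk aversion only through $\sigma$ and the scalar function $R$, up to $o(a_T)$. Both come from risk-neutral problems in the original state. The same analysis measures the loss from optimizing a different risk measure of the total cost and the loss from forgetting the past.

The formula identifies the leading term only when that term has order $a_T$, and no rate is given for the error. We have not treated nonunique risk-neutral decisions, or multiperiod extended polyhedral risk measures outside the form (10), such as the CVaR of the running minimum of revenues in [GR12, Example 2.18].

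## References

[Ace02] C. Acerbi, *Spectral measures of risk: A coherent representation of subjective risk aversion*, J. Banking and Finance, 26 (2002), pp. 1505–1518.

[BG21] N. Bäuerle and A. Glauner, *Minimizing spectral risk measures applied to Markov decision processes*, Math. Methods Oper. Res., 94 (2021), pp. 35–69.

[BM06] P. L. Bartlett and S. Mendelson, *Empirical minimization*, Probab. Theory Related Fields, 135 (2006), pp. 311–334.

[BO11] N. Bäuerle and J. Ott, *Markov decision processes with average-value-at-risk criteria*, Math. Methods Oper. Res., 74 (2011), pp. 361–379.

[BR06] T. A. Belkina and V. I. Rotar, *On optimality in probability and almost surely for processes with a communication property. I. The discrete time case*, Theory Probab. Appl., 50 (2006).

[BS78] D. P. Bertsekas and S. E. Shreve, *Stochastic Optimal Control: The Discrete Time Case*, Academic Press, New York, 1978.

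[CL26] C. Chávez and Y. Li, *Sample complexity for Markov decision processes and stochastic optimal control with static risk measures*, arXiv:2604.04795, 2026.

[ER05] A. Eichhorn and W. Römisch, *Polyhedral risk measures in stochastic programming*, SIAM J. Optim., 16 (2005), pp. 69–95.

[Föl85] H. Föllmer, *An entropy approach to the time reversal of diffusion processes*, in Stochastic Differential Systems, Lecture Notes in Control and Inform. Sci. 69, Springer, Berlin, 1985, pp. 156–163.

[GR12] V. Guigues and W. Römisch, *Sampling-based decomposition methods for multistage stochastic programs based on extended polyhedral risk measures*, SIAM J. Optim., 22 (2012), pp. 286–312.

[HH80] P. Hall and C. C. Heyde, *Martingale Limit Theory and Its Application*, Academic Press, New York, 1980.

[Kus01] S. Kusuoka, *On law invariant coherent risk measures*, Adv. Math. Econ., 3 (2001), pp. 83–95.

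[Man74] P. Mandl, *Estimation and control in Markov chains*, Adv. in Appl. Probab., 6 (1974), pp. 40–60.

[MCK26] M. Moghimi, A. Coache, and H. Ku, *Decoupling time and risk: Risk-sensitive reinforcement learning with general discounting*, arXiv:2602.04131, 2026.

[MR87] P. Mandl and M. R. Romera Ayllón, *On controlled Markov processes with average cost criterion*, Kybernetika, 23 (1987), no. 6.

[RS06] A. Ruszczyński and A. Shapiro, *Conditional risk mappings*, Math. Oper. Res., 31 (2006), pp. 544–561.

[RU02] R. T. Rockafellar and S. Uryasev, *Conditional value-at-risk for general loss distributions*, J. Banking and Finance, 26 (2002), pp. 1443–1471.

[Sha13] A. Shapiro, *On Kusuoka representation of law invariant risk measures*, Math. Oper. Res., 38 (2013), pp. 142–152.

[WCH+26] Q. Wang, H. Cao, J.-Q. Hu, M. Hu, and L. Xia, *Long-run conditional value at risk reinforcement learning*, arXiv:2603.09734, 2026.
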